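\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathcal{P}}
\title{Tight Bounds on the Data Expansion of Huffman Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The data expansion of a binary Huffman code on $n$ symbols is the expected value of $(l-\lceil\log_2 n\rceil)^+$, where $l$ is the codeword length. It measures how much a file can grow while it is being compressed. We prove the conjecture of Cheng, Dolinar, Effros and McEliece (1995) that its supremum is $4/5$ bit per symbol. When $n\ge8$ is a power of two, the maximum is exactly $(4n-12)/(5n-8)$. More generally, for every $n\ge2$ and every real $t\ge0$ we give an explicit upper bound on the expected value of $(l-t)^+$ that is tight up to $O(\log^2n/n)$. It is approached by anti-uniform trees whose deepest leaf is replaced by an essentially uniform block. For $D$-ary codes with $D\ge3$, the supremum of the data expansion is $D/(2D-1)$.
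\end{abstract}

\section{Introduction}

Let a source have $n\ge2$ symbols with probabilities $\P=(p_1,\dots,p_n)$, where $p_1\ge\dots\ge p_n>0$. Huffman's algorithm \cite{huf} repeatedly merges the two smallest probabilities. It yields a binary prefix code whose lengths $l_1,\dots,l_n$ minimize $\sum_i p_il_i$. We allow any way of breaking ties. Logarithms are in base $2$ unless another base is shown, $x^+=\max\{x,0\}$, and
\[
b=\lceil\log n\rceil
\]
is the length of a fixed-length code for the source. For a real threshold $t\ge0$, the \emph{excess length} of the code and its \emph{data expansion} are
\begin{equation}
E_t(\P)=\sum_i p_i(l_i-t)^+,\qquad \delta(\P)=E_b(\P).
\end{equation}
Thus $E_0$ is the average length. To interpret $\delta$, take a file with symbol frequencies $\P$, stored with $b$ bits per symbol, and replace its symbols by their codewords one at a time. If the rare symbols come first, the file grows by $\delta(\P)$ bits per symbol before it starts to shrink.

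Cheng, Dolinar, Effros and McEliece \cite{cdem} raised the problem of bounding the data expansion and conjectured that the best constant is $4/5$. De Prisco and De Santis obtained the upper bounds $1.39$ \cite{dd1} and $1.256$ \cite{dd2}. The best bound known to us is $0.83485$, due to Shen and Gill \cite{sg}.\footnote{We did not have the full texts of \cite{cdem,dd1,dd2,sg} at hand and quote their statements from memory. No proof below depends on them. We settle the problem for both natural baselines, $\lceil\log n\rceil$ and $\log n$.}

Long codewords are closely tied to the Fibonacci numbers $f_0=0$, $f_1=1$, $f_{j+1}=f_j+f_{j-1}$ \cite{kn,am}. Mohajer and Kakhbod \cite{mk} considered the \emph{anti-uniform Huffman} (AUH) tree, with lengths $1,2,\dots,n-1,n-1$, and showed that its largest average length is $(f_{n+3}-3)/f_{n+1}$. Their result says how much weight the deep leaves of this one tree can carry. If all trees are allowed, the average length is largest for the uniform source \cite{hw,man}.

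In this paper we maximize $E_t$ over all sources and all trees, for every $t\ge0$, up to an error $O(\log^2n/n)$. The sources that achieve this combine the two cases just mentioned: an AUH path with Fibonacci weights leads to an essentially uniform block. We deduce that
\[
\delta(\P)\le\frac{4n}{2n+3\cdot2^b}\le\frac45 ,
\]
which proves the conjecture. We also find the exact maximum of $\delta$ when $n\ge8$ is a power of two. If the baseline $b$ is replaced by $\log n$, the best constant is $0.8082\ldots$ instead of $4/5$.

Section \ref{pre} contains three lemmas on optimal codes. The general bound is proved in Section \ref{exc} and applied to the data expansion in Section \ref{dat}. Section \ref{non} treats $D$-ary codes, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}

Our upper bounds use only the optimality of the code. Number the symbols so that $p_i$ is non-increasing and $l_i$ is non-decreasing. For a set $A$ of symbols, its probability and its Kraft sum are
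\[
P(A)=\sum_{i\in A}p_i,\qquad K(A)=\sum_{i\in A}2^{-l_i}.
\]
The whole alphabet has Kraft sum $1$. A \emph{tail} is a possibly empty set of the form $\{i: i\ge i_0\}$.

Partition $[0,1)$ into intervals of lengths $2^{-l_i}$, with symbol $1$ on the right and the last symbol on the left. These intervals are dyadic, since the $l_i$ are non-decreasing. A tail $A$ occupies $[0,K(A))$. A \emph{node of level $j$} is a dyadic interval of length $2^{-j}$ that contains the interval of some symbol. It is a union of such intervals, and we identify it with the corresponding set of symbols. The nodes form a code tree with lengths $l_i$.

The first lemma is a form of the strong monotonicity of Congero and Zeger \cite{cz}.

\begin{lemma}\label{swap}
If $K(A)\ge2K(B)$, then $P(A)\ge P(B)$.
\end{lemma}
\begin{proof}
Removing $A\cap B$ from both sets preserves the hypothesis, so assume that they are disjoint. Add $1$ to the lengths in $A$ and subtract $1$ from those in $B$. The Kraft sum changes by $K(B)-K(A)/2\le0$, so the new lengths belong to a prefix code. The average length changes by $P(A)-P(B)$, which cannot be negative.
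\end{proof}

The next lemma is the usual Fibonacci estimate \cite{kn}. It rests on the fact that every path of an optimal tree obeys the AUH constraints used in \cite{mk}.

\begin{lemma}\label{fib}
If $Z$ is a node of level $j\ge0$ and $K(B)\le2^{-j-1}$, then
\[
f_{j+1}P(Z)+f_jP(B)\le1 .
\]
\end{lemma}
\begin{proof}
Let $q_0=1,q_1,\dots,q_j=P(Z)$ be the probabilities along the path from the root to $Z$, and put $q_{j+1}=P(B)$. For $1\le i\le j$, the sibling of the path node of level $i$ has probability $q_{i-1}-q_i$. By Lemma \ref{swap}, $q_{i-1}-q_i\ge q_{i+1}$. Induction gives $1\ge f_{i+1}q_i+f_iq_{i+1}$ for $0\le i\le j$.
\end{proof}

Finally we compare a tail with a balanced code, as is done for the whole alphabet in \cite{hw,man}. We also need to know how much room the lengthened symbols occupy in the original code.

\begin{lemma}\label{bal}
Let $B$ be a nonempty tail with $K(B)=R2^{-d}$ and $|B|\le R+r$, where $d\ge1$ and $0\le r\le R$ are integers. There is a tail $A\subseteq B$ such that
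\[
\sum_{i\in B}p_i(l_i-d)\le P(A),\qquad K(A)\le r2^{-d},\qquad P(A)\le\frac{2r}{R+r}P(B).
\]
\end{lemma}
\begin{proof}
If $|B|\le R$, all of $B$ can be given length $d$, and optimality shows that $A=\emptyset$ works. Otherwise decrease $r$ until $|B|=R+r$, which only strengthens the claim. Let $A$ consist of the last $2r$ symbols. The third inequality is then clear. Giving length $d+1$ to $A$ and length $d$ to the other $R-r$ symbols of $B$ preserves the Kraft sum, so optimality gives the first inequality.

If $K(A)>r2^{-d}$, some symbol of $A$ has length at most $d$. Then so does every symbol of $B\setminus A$, and $K(B)>r2^{-d}+(R-r)2^{-d}$. This is a contradiction.
\end{proof}

\section{Excess Length}\label{exc}

Let $E_n^{\max}(t)$ be the supremum of $E_t(\P)$ over all sources with $n$ symbols and all their Huffman codes. Put
\[
\ell_n=b+1-\frac{2^b}{n},\qquad h_n=\min\{2^{b-1},\,n-2^{b-2}\}.
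\]
Here $\ell_n$ is the average length for the uniform source. For integers $j\ge0$ define
\begin{equation}\label{UV}
U_j(n,t)=\frac{2n(b+j-t)}{f_{j+1}n+f_{j+2}2^b},\qquad
V_j(n,t)=\frac{n(\ell_n+j-t)}{f_{j+1}n+f_jh_n},
\end{equation}
and let
\[
\Psi_n(t)=\max_{j\ge0}\,\max\{U_j(n,t),V_j(n,t)\}.
\]
The maximum exists and is positive, because both sequences are eventually positive and tend to zero. We omit the arguments when they are $(n,t)$.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that for all $n\ge2$ and all real $t\ge0$,
\[
\Psi_n(t)-C\,\frac{\log^2n}{n}\ \le\ E_n^{\max}(t)\ \le\ \Psi_n(t).
\]
Moreover, $E_t(\P)\le\Psi_n(t)$ for every optimal code, on a finite alphabet of any size, in which at most $n$ codewords are longer than $t$.
\end{theorem}

The proof needs three more lemmas. The first two reduce an arbitrary code to two ratios that depend on a single Kraft sum. The third constructs the sources behind (\ref{UV}).

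Fix an optimal code and let $S=\{i:l_i>t\}$. We may assume $1\le|S|\le n$. Write
\[
K=K(S),\qquad Q=P(S),\qquad m=\lfloor t\rfloor .
\]
The symbols outside $S$ have lengths at most $m$, so $K$ is a multiple of $2^{-m}$. Let $z$ be the first symbol of the tail $S$, and let $\mu=l_z\ge m+1$. Then $S$ is the union of $M=K2^\mu\ge2$ nodes of level $\mu$. Denote their probabilities, from left to right, by $w_1,\dots,w_M$. The last of these nodes is the leaf $z$. Each of them is either a leaf of probability at most $p_z$, or has two children, each of probability at most $p_z$ by Lemma \ref{swap}. Hence
\begin{equation}\label{wz}
w_i\le2p_z\qquad(1\le i\le M).
\end{equation}

Define $G$ on $[0,K]$ by letting $G(i2^{-\mu})$ be the sum of the $i$ largest of $w_1,\dots,w_M$, and interpolating linearly. This function is concave and increasing, with $G(0)=0$ and $G(K)=Q$. If $x$ is a multiple of $2^{-\mu}$, then $G(x)$ is the probability of a set with Kraft sum $x$.

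Let $d$ be the integer with $2^dK\le n<2^{d+1}K$. Since $n\ge M$, we have $d\ge\mu>t$. Put
\[
a=d-t,\qquad W=n2^{-d},\qquad u=W-K,\qquad X=\sum_{i\in S}p_i(l_i-d).
\]
Then $a>0$, $0\le u<K$, and $E_t(\P)=aQ+X$.

\begin{lemma}\label{key}
$X\le\min\{G(u),\,2uQ/W\}$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{bal} to $S$ with $R=K2^d$ and $r=n-R=u2^d$. This gives $X\le2uQ/W$.

For the other bound, put $k=d-\mu$ and $c=2^k$, so that $R=Mc$. Write $r=qc+s$ with integers $0\le s<c$ and $0\le q\le M-1$, and let $\sigma=w_1+\dots+w_q$. By the definition of $G$, it is enough to show
\begin{equation}\label{goal}
X\le\sigma+\frac sc\,w_{q+1}.
\end{equation}
If $s=0$, the tail $A$ of Lemma \ref{bal} lies in the first $q$ nodes, and (\ref{goal}) follows.

Now let $s\ge1$, so that $k\ge1$. The tail $S'=S\setminus\{z\}$ has $K(S')=R'2^{-d}$ and $|S'|\le R'+r'$, where
\[
R'=(M-1)c,\qquad r'=(q+1)c+s-1 .
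\]
Also $X=X'-kp_z$, where $X'=\sum_{i\in S'}p_i(l_i-d)$. Let $\epsilon=\lceil2(s-1)/c\rceil\in\{0,1,2\}$. We first observe that (\ref{goal}) follows from
\begin{equation}\label{suff}
X'\le\sigma+w_{q+1}+\epsilon p_z .
\end{equation}
Indeed, $\epsilon=1$ forces $2\le s<c$ and hence $k\ge2$, while $\epsilon=2$ forces $c/2+1<s<c$ and hence $k\ge3$. So $k-\epsilon\ge1$ in all three cases, and $k-\epsilon=1$ implies $s\ge c/2$. By (\ref{wz}), inequality (\ref{suff}) gives $X\le\sigma+w_{q+1}/2$ if $k-\epsilon=1$, and $X\le\sigma$ if $k-\epsilon\ge2$. Both imply (\ref{goal}). There are now two cases.

\begin{description}
\item[(i)] $r'\le R'$. Lemma \ref{bal} gives $X'\le P(A)$ for a tail $A\subseteq S'$ with $K(A)\le r'2^{-d}$. The part of $A$ outside the first $q+1$ nodes has Kraft sum at most $(s-1)2^{-d}$. If $\epsilon=0$, this part is empty. If $\epsilon=1$, its Kraft sum is at most $2^{-\mu-1}$, so its probability is at most $p_z$ by Lemma \ref{swap}. If $\epsilon=2$, it lies in a single node, so its probability is at most $2p_z$ by (\ref{wz}). This proves (\ref{suff}).

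\item[(ii)] $r'>R'$. Put $r''=r'-R'=(q+2-M)c+s-1$. Then $q\in\{M-2,M-1\}$ and $0<r''\le2c-2<2R'$. Apply Lemma \ref{bal} to $S'$ with parameters $d+1$, $2R'$ and $r''$. It gives a tail $A$ with
\[
X'\le P(S')+P(A),\qquad K(A)\le r''2^{-d-1}.
\]
Suppose $q=M-2$. Then $P(S')=\sigma+w_{q+1}$ and $r''=s-1>0$, so $\epsilon\ge1$. Since $K(A)<2^{-\mu-1}$, we have $P(A)\le p_z$, and (\ref{suff}) holds.

Suppose $q=M-1$. Then $P(S')=\sigma$ and $K(A)\le(1-1/c)2^{-\mu}$. So $A$ lies in the first node and $P(A)\le2p_z$. If $k=1$, Lemma \ref{swap} improves this to $P(A)\le p_z$. Thus $P(A)\le kp_z$ and $X\le\sigma$, which gives (\ref{goal}).\qedhere
\end{description}
\end{proof}

For $j\ge0$, $\kappa\in[2^{-j-1},2^{-j}]$ and a function $g$ on $[0,\kappa]$ with $g(0)=0$, define
\begin{equation}\label{T}
T(g,\kappa)=f_{j+1}\left[g(\kappa)+g\!\left(\frac{2^{-j}-\kappa}{2}\right)\right]+f_j\,g(2^{-j-1}).
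\end{equation}
At $\kappa=2^{-i}$, each admissible choice of $j$ gives
\begin{equation}\label{Tdy}
T(g,\kappa)=f_{i+1}g(\kappa)+f_ig(\kappa/2).
\end{equation}
So $T$ is well defined for $0<\kappa\le1$. It is linear and monotone in $g$. For $y\ge0$ let $g_y(x)=x+\min\{x,y\}$. In particular $g_0(x)=x$.

\begin{lemma}\label{two}
\[
E_t(\P)\le\max\left\{\frac{aK+u}{T(g_0,K)},\ \frac{aW+2u}{T(g_u,K)}\right\}.
\]
\end{lemma}
\begin{proof}
Choose $j$ with $2^{-j-1}<K\le2^{-j}$. Since $K\ge2^{-m}$, we have $j\le m$. Hence $(2^{-j}-K)/2$ and $2^{-j-1}$ are multiples of $2^{-\mu}$. The node $Z=[0,2^{-j})$ contains $S$, and $K(Z\setminus S)=2^{-j}-K$. By Lemma \ref{swap},
\[
P(Z)\ge Q+G\big((2^{-j}-K)/2\big).
\]
Lemma \ref{fib}, with a set $B$ of probability $G(2^{-j-1})$, now gives $T(G,K)\le1$.

Next we find $\alpha,\beta\ge0$ with
\begin{equation}\label{ab}
\alpha g_0+\beta g_u\le G\ \text{ on }[0,K],\qquad Q=\alpha K+\beta W,\qquad X\le(\alpha+2\beta)u .
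\end{equation}
If $u=0$, then $X\le0$ by Lemma \ref{key}, and we take $\alpha=Q/K$ and $\beta=0$. If $u>0$, let $Y=\min\{G(u),2uQ/W\}$, so that $X\le Y$. Concavity of $G$ and $W<2K$ give $Y\ge uQ/K$. The polygonal line through $(0,0)$, $(u,Y)$ and $(K,Q)$ lies below $G$. Its slopes are $y_1=Y/u$ and $y_2=(Q-Y)/(K-u)$. The inequalities $uQ/K\le Y\le2uQ/(K+u)$ say exactly that $y_2\le y_1\le2y_2$. This line is therefore $\alpha g_0+\beta g_u$ with $\alpha=2y_2-y_1\ge0$ and $\beta=y_1-y_2\ge0$, and (\ref{ab}) holds.

From (\ref{ab}) we obtain
\[
E_t(\P)\le\alpha(aK+u)+\beta(aW+2u),\qquad \alpha T(g_0,K)+\beta T(g_u,K)\le1 ,
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{cons}
Let $N\ge2$, $j\ge0$ and $t\ge0$. Some source with at most $N+\lceil\log N\rceil+j$ symbols has a Huffman code with $E_t\ge U_j(N,t)$. Some source with $N+j$ symbols has a Huffman code with $E_t\ge V_j(N,t)$.
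\end{lemma}
\begin{proof}
We work with unnormalized weights, and in this proof $b=\lceil\log N\rceil$. Suppose that a block of symbols of total weight $x_1$ has a Huffman tree in which both children of the root weigh at most $x_0$, where $x_0\le x_1$. Put $x_{i+1}=x_i+x_{i-1}$, and add $j$ symbols of weights $x_0,\dots,x_{j-1}$. Huffman's algorithm can first build the tree of the block and then merge it with the added symbols in this order. The result is an AUH path with the block at level $j$. The total weight is $x_{j+1}=f_{j+1}x_1+f_jx_0$.

For the first source, the block has $N$ symbols of weight $1$, and one symbol of weight $2^{i-1}$ for each term $2^i$ in the binary expansion of $2^b-N$. We merge in rounds $i=0,\dots,b-1$. Round $i$ involves the nodes made in the previous round (the $N$ unit symbols if $i=0$), and the symbol belonging to the term $2^i$ if there is one. Their number is even, because $N$ plus the terms up to $2^i$ is divisible by $2^{i+1}$. By induction their weights lie in $[2^{i-1},2^i]$. All other weights, including those created in this round, are at least $2^i$. So the algorithm can pair these nodes among themselves. After $b$ rounds one node is left, and the $N$ unit symbols have depth $b$ below it. Take $x_0=2^{b-1}$ and $x_1=(N+2^b)/2$. The unit symbols contribute at least $N(b+j-t)/x_{j+1}=U_j(N,t)$ to $E_t$.

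For the second source, the block consists of $N$ symbols of weight $1$. The first $N-2^{b-1}$ merges leave $2^{b-1}$ nodes of weight $1$ or $2$. These can be paired in $b-1$ rounds as above. The average depth in the block is $\ell_N$, and each child of its root weighs at most $h_N$. Taking $x_0=h_N$ and $x_1=N$ gives $E_t\ge V_j(N,t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Upper bound.} Keep $d$, $a$ and $W$ fixed, and let $\kappa$ range over the interval $I=[W/2,\min\{W,1\}]$, which contains $K$. By Lemma \ref{two}, it is enough to bound
\[
\rho_0(\kappa)=\frac{a\kappa+W-\kappa}{T(g_0,\kappa)},\qquad
\rho_1(\kappa)=\frac{aW+2(W-\kappa)}{T(g_{W-\kappa},\kappa)}
\]
by $\Psi_n(t)$ on $I$. We use the fact that a nonnegative affine function divided by a positive concave function is largest at an endpoint of any closed interval.

Put $\tau(\kappa)=T(g_0,\kappa)$. On $[2^{-j-1},2^{-j}]$ it equals $(f_{j+1}\kappa+f_{j+2}2^{-j})/2$. So $\tau$ is increasing and concave on all of $(0,1]$, and $\rho_0$ is largest at an endpoint of $I$. Note also that
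\begin{equation}\label{Utau}
U_j(n,t)=(b+j-t)\,\frac{n2^{-b-j}}{\tau(n2^{-b-j})}.
\end{equation}
On each set $I\cap[2^{-j-1},2^{-j}]$, formula (\ref{T}) writes the denominator of $\rho_1$ as a nonnegative combination of affine functions of $\kappa$ and minima of such functions. It is therefore concave there. So $\rho_1$ is largest at an endpoint of $I$ or at a point $2^{-i}$. This leaves four cases.

\begin{description}
\item[(i)] $\kappa=W\le1$. Then $d\ge b$, and both ratios equal $aW/\tau(W)=U_{d-b}$.

\item[(ii)] $\kappa=W/2$. Since $W/2<K\le1$, we have $d+1\ge b$. Here $g_{W-\kappa}=2g_0$ on $[0,\kappa]$, and both ratios equal $(a+1)\kappa/\tau(\kappa)=U_{d+1-b}$.

\item[(iii)] The ratio $\rho_1$ at $\kappa=2^{-i}$, where $W/2<\kappa<W$. Then $b=d-i+1$. With $g=g_{W-\kappa}$ we have $g(\kappa)=n2^{-d}$ and $g(\kappa/2)=h_n2^{-d}$. The numerator is $n(\ell_n+i-t)2^{-d}$. By (\ref{Tdy}), $\rho_1(\kappa)=V_i$.

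\item[(iv)] The ratio $\rho_0$ at $\kappa=1<W$. Since $W<2$, case (iii) gives
\[
\rho_0(1)=a+W-1\le a+2(W-1)/W=\rho_1(1)=V_0 .
\]
\end{description}
Hence $E_t(\P)\le\Psi_n(t)$.

\emph{Lower bound.} Splitting a least likely symbol into two equal halves, which the algorithm merges first, does not decrease $E_t$. So we may use sources with fewer than $n$ symbols. Let $j$ be an index at which $\Psi_n(t)$ is attained. We show that
\begin{equation}\label{err}
\Psi_n(t)-E_n^{\max}(t)\le\frac{2(b+j+1)^2}{nf_{j+1}} .
\end{equation}
The right side is $O(\log^2n/n)$ uniformly in $j$, so this finishes the proof.

By (\ref{UV}), $\Psi_n(t)\le(b+j)/f_{j+1}$. Thus (\ref{err}) is immediate if $b+j\ge n/2$, and we may assume $n-b-j\ge2$.

If $\Psi_n(t)=U_j$, use the first source of Lemma \ref{cons} with $N=n-b-j$ and index $j'=b+j-\lceil\log N\rceil$. It has at most $n$ symbols. Since $\tau$ is increasing, (\ref{Utau}) gives $U_{j'}(N,t)\ge(N/n)U_j(n,t)$, and (\ref{err}) follows.

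If $\Psi_n(t)=V_j$, use the second source with $N=n-j$. The function $N\ell_N$ is continuous and piecewise linear with slope $\lceil\log N\rceil+1$, and $h_N$ is non-decreasing. Replacing $n$ by $N$ therefore lowers the numerator of $V_j$ by at most $j(b+j+1)$, and does not raise its denominator. Together with $E_n^{\max}(t)\ge0$, this gives (\ref{err}).
\end{proof}

\noindent\emph{Remark 1.} The supremum $E_n^{\max}(t)$ does not depend on how ties are broken. If the lengths $l_i$ are optimal for $(p_i)$, they are the only optimal lengths for $((1-\varepsilon)p_i+\varepsilon2^{-l_i})$ whenever $0<\varepsilon<1$.

\section{Data Expansion}\label{dat}

For integer thresholds $t\ge b$, the maximum defining $\Psi_n(t)$ can be evaluated in closed form. The case $k=0$ of the next theorem proves the conjecture of \cite{cdem}.

\begin{theorem}\label{exp}
For all integers $n\ge2$ and $k\ge0$, every Huffman code on $n$ symbols satisfies
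\begin{equation}\label{closed}
E_{b+k}(\P)\le\Psi_n(b+k)=\frac{4n}{f_{k+3}\,n+f_{k+4}\,2^b}\le\frac4{f_{k+5}} .
\end{equation}
If $n\ge8$ is a power of two, then
\begin{equation}\label{exact}
\max_{\P}\delta(\P)=\frac{4n-12}{5n-8},
\end{equation}
and the maximum is attained by a Huffman code for the distribution proportional to $(n-2,\,n/2,\,1,\dots,1)$. Every binary Huffman code has $\delta(\P)<4/5$, and no smaller constant is valid for all $n$.
\end{theorem}

We first rewrite (\ref{UV}). Put
\[
v=\frac{2^b}{n}\in[1,2),\qquad \eta=\frac{h_n}{n}=\min\left\{\frac v2,\,1-\frac v4\right\}\in\left[\frac12,\frac23\right],
\]
and let $z_j=f_{j+1}+f_{j+2}v$ and $y_j=f_{j+1}+f_j\eta$. Then
\[
U_j=\frac{2(b-t+j)}{z_j},\qquad V_j=\frac{b-t+1-v+j}{y_j}.
\]

\begin{lemma}\label{mono}
Let $(x_j)$ be either $(z_j)$ or $(y_j)$, and let $\theta$ be real. In passing from $j$ to $j+1$, the ratio $(\theta+j)/x_j$ does not decrease if $\theta+j\le1$, and does not increase if $\theta+j\ge2$.
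\end{lemma}
\begin{proof}
Both sequences satisfy the Fibonacci recursion and have $x_1/x_0\in[3/2,2]$. The map $x\mapsto1+1/x$ sends this interval into itself, so $3/2\le x_{j+1}/x_j\le2$ for all $j$. The claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exp}]
Let $t=b+k$. By Lemma \ref{mono}, the largest $U_j$ is $U_{k+2}=4/z_{k+2}$, and the largest $V_j$ has $j=k+2$ or $j=k+3$. For $j=k+2$ we have $V_j=(3-v)/y_j$ and
\[
4y_j-(3-v)z_{k+2}=f_{j+1}(v-1)^2+f_j\min\{v(v-1),(2-v)^2\}\ge0 .
\]
For $j=k+3$ we have $V_j=(4-v)/y_j$ and
\[
4y_j-(4-v)z_{k+2}=f_{j+1}(2-v)^2-f_j(4-3v)^+\ge0 ,
\]
because $(2-v)^2\ge4-3v$ for $v\ge1$. Thus $\Psi_n(b+k)=4/z_{k+2}$, which proves (\ref{closed}).

Now let $n=2^b\ge8$ and $t=b$, and write $\delta^*=(4n-12)/(5n-8)$. The stated distribution is the second source of Lemma \ref{cons} with $N=n-2$ and $j=2$, and $V_2(n-2,b)=\delta^*$. It remains to show $\delta(\P)\le\delta^*$ for every $\P$.

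We may assume that $S=\{i:l_i>b\}$ is nonempty. It has $K\le|S|/(2n)$. This rules out $|S|=n$, where $K=1$, and $|S|=n-1$, where $K\ge1/2$. If $|S|\le n-3$, then Theorem \ref{main} and (\ref{closed}) give
\[
\delta(\P)\le\Psi_{n-3}(b)=\frac{4n-12}{5n-6}<\delta^* .
\]
Let $|S|=n-2$. Then $K<1/2$, so one of the two remaining symbols has length $1$. Hence $K=1/4$ or $3/8\le K<1/2$. Apply Lemma \ref{two} with $n-2$ in place of $n$. We have $d=b+1$, $a=1$ and $W=1/2-1/n$. The first ratio in that lemma is
\[
\frac W{\tau(K)}\le\frac{W}{\tau(1/4)}=\frac{4n-8}{5n}<\delta^* .
\]
If $K=1/4$, then $u=1/4-1/n\ge1/8$, and the second ratio is $(W+2u)/(2W+1/4)=\delta^*$. If $K\ge3/8$, then $u\le1/8-1/n$ and $(1/2-K)/2\ge u/2$. So (\ref{T}) with $j=1$ gives $T(g_u,K)\ge W+2u+1/4$. Since $W+2u\le3/4-3/n$, the second ratio is at most $(3n-12)/(4n-12)$. This is less than $\delta^*$, because
\[
(4n-12)^2-(3n-12)(5n-8)=n^2-12n+48>0 .
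\]
This proves (\ref{exact}).

If $n$ is not a power of two, (\ref{closed}) gives $\delta<4/5$. For $n=2$ we have $\delta=0$, and for $n=4$ we have $\delta\le p_3+p_4\le1/2$. For the other powers of two, the value in (\ref{exact}) is less than $4/5$ and tends to it.
\end{proof}

\noindent\emph{Remark 2.} For $n=256$ the maximum in (\ref{exact}) is $253/318\approx0.7956$. A file of bytes therefore grows by less than $9.95\%$ during Huffman coding, not counting the description of the code.

\medskip
One may also measure the expansion against the ideal rate $\log n$ instead of $b$. The constant is then slightly larger.

\begin{theorem}\label{real}
\[
\sup_{n\ge2}E_n^{\max}(\log n)=\gamma,\qquad\text{where}\quad
\gamma=\max_{1\le v\le2}\frac{2(2+\log v)}{2+3v}=0.8082\ldots
\]
\end{theorem}
\begin{proof}
Here $b-t=\log v$, so $U_2$ is the function being maximized. Its maximum is near $v=1.19$, where its value exceeds $0.808$. Every point of $[1,2]$ is a limit of numbers $2^b/n$ with $n\to\infty$. By Theorem \ref{main}, the supremum is at least $\gamma$.

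For the upper bound we use the tangent lines of the logarithm. Since $\log e-\log\log e>0.9139$,
\begin{equation}\label{tan}
\log v\le sv-\log s-0.9139\qquad(s>0).
\end{equation}
Concavity and the case $s=1$ give $0\le1-v+\log v<0.09$ on $[1,2]$. By Lemma \ref{mono}, $\Psi_n(\log n)$ is then one of $U_1,U_2,V_1,V_2$. We have $V_1\le1.09/1.5<0.73$. Taking $s=0.805$, $1.4025$ and $0.79875$ in (\ref{tan}) gives, respectively,
\begin{align*}
1+\log v&\le0.400+0.805\,v\le0.805\,(1/2+v),\\
3-v+\log v&\le1.599+0.4025\,v\le0.805\,(2+v/2),\\
3-v+\log v&\le2.411-0.20125\,v\le0.805\,(3-v/4).
\end{align*}
The first line shows $U_1\le0.805$, and the other two show $V_2\le0.805$. Hence $\Psi_n(\log n)\le\gamma$.
\end{proof}

\section{Non-Binary Codes}\label{non}

In this section the code alphabet has $D$ letters, $b=\lceil\log_Dn\rceil$, $K(A)=\sum_{i\in A}D^{-l_i}$, and $\delta_D(\P)=\sum_ip_i(l_i-b)^+$. The worst case now places the uniform block at level one instead of level two.

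\begin{theorem}\label{dary}
For $D\ge3$, every $D$-ary Huffman code satisfies $\delta_D(\P)\le D/(2D-1)$. No smaller constant is valid for all $n$.
\end{theorem}
\begin{proof}
The Kraft sum falls short of $1$ by at most $(D-2)D^{-l_n}$, since otherwise a longest codeword could be shortened. Complete the code with at most $D-2$ symbols of probability zero and length $l_n$. It remains optimal. The new alphabet size is the least integer that is at least $n$ and congruent to $1$ modulo $D-1$, so it is still at most $D^b$.

Tails and nodes are defined as before, with $D$-adic intervals. The proof of Lemma \ref{swap} shows that
\begin{equation}\label{Dswap}
K(A)\ge D\,K(B)\quad\Longrightarrow\quad P(A)\ge P(B).
\end{equation}
Assume that $S=\{i:l_i>b\}$ is nonempty, and put $Q=P(S)$ and $K=K(S)$. Then $K$ is a multiple of $D^{-b}$ and $K\le1/D$. Choose $j$ with $D^{-j-1}<K\le D^{-j}$, so that $1\le j\le b$. Let $Z$ be the node $[0,D^{-j})$, and put
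\[
c=K(Z\setminus S)=D^{-j}-K,\qquad u=\frac{c}{D-1},\qquad d=b+j,\qquad R=KD^d .
\]
Every power of $D$ is congruent to $1$ modulo $D-1$. Clearing denominators in $K(S)=RD^{-d}$ therefore gives $|S|\equiv R\pmod{D-1}$. So $r=(|S|-R)^+/(D-1)$ is an integer. From $|S|\le D^b$ and $D^{b-1}<R\le D^b$ we get $rD^{-d}\le u$ and $r<R$.

Let $A$ consist of the last $Dr$ symbols. Giving them length $d+1$ and the rest of $S$ length $d$ does not increase the Kraft sum. Exactly as in Lemma \ref{bal}, we obtain
\begin{equation}\label{Dbal}
\delta_D(\P)\le jQ+P(A),\qquad K(A)\le rD^{-d}\le u .
\end{equation}
In both cases below we use $D(D-1)\ge2D-1$, or equivalently $(D-1)^2\ge D$, which holds for $D\ge3$.

\begin{description}
\item[(i)] $j\ge2$. We have $u\le2c/D$, and $c/D$ is a multiple of $D^{-b-1}$. Cutting the tail $A$ at $c/D$ splits it into two sets, each with Kraft sum at most $c/D$. By (\ref{Dswap}), $P(A)\le2P(Z\setminus S)$. Thus (\ref{Dbal}) gives $\delta_D(\P)\le jP(Z)$.

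Let $q_0=1,\dots,q_j=P(Z)$ be the probabilities on the path to $Z$, and let $q_{j+1}\ge P(Z)/D$ be that of a heaviest child of $Z$. By (\ref{Dswap}), $q_{i-1}\ge q_i+(D-1)q_{i+1}$ for $1\le i\le j$. Hence $P(Z)\le D/x_{j+1}$, where
\[
x_0=1,\qquad x_1=D,\qquad x_{i+1}=x_i+(D-1)x_{i-1}.
\]
Now $x_2=2D-1$, and $x_{i+1}-x_i\ge D(D-1)\ge2D-1$ for $i\ge2$. So $x_{j+1}\ge j(2D-1)$, and the bound follows.

\item[(ii)] $j=1$. Define the concave function $G$ on $[0,K]$ as in Section \ref{exc}, using the nodes of level $d=b+1$ that make up $S$. The tail $A$ lies in the first $r$ of them, so $\delta_D(\P)\le Q+G(u)$. By (\ref{Dswap}) and concavity,
\[
P(Z\setminus S)\ge G(c/D)\ge\frac{D-1}{D}\,G(u).
\]
Each of the $D-1$ siblings of $Z$ has probability at least $G(D^{-2})$. Therefore
\begin{equation}\label{Dtot}
D\ge DQ+(D-1)G(u)+D(D-1)G(D^{-2}).
\end{equation}
Let $\alpha+\beta x$ be a supporting line of $G$ at $D^{-2}$. Then $\alpha,\beta\ge0$. Since $K+(D-1)u=1/D$,
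\begin{align*}
(D-1)Q+DG(u)&\le(2D-1)\alpha+\beta\big((D-1)K+Du\big)\\
&\le D(D-1)\alpha+\beta(D-1)/D=D(D-1)G(D^{-2}).
\end{align*}
With (\ref{Dtot}) this gives $D\ge(2D-1)(Q+G(u))\ge(2D-1)\delta_D(\P)$.
\end{description}

For tightness, let $n=D^b$ with $b\ge2$. Take $D-1$ symbols of weight $D^{b-1}$ and $D^b-D+1$ symbols of weight $1$. Huffman's algorithm can first build a balanced tree on the unit symbols, since each child of its root weighs at most $D^{b-1}$. It then merges this tree with the heavy symbols. All unit symbols but one receive length $b+1$, so
\[
\delta_D(\P)=\frac{D^b-D}{(2D-1)D^{b-1}-D+1}\longrightarrow\frac D{2D-1}\qquad(b\to\infty).\qedhere
\]
\end{proof}

\section{Conclusion}\label{con}

We have determined the largest excess length of a binary Huffman code, for every alphabet size $n$ and every threshold $t\ge0$, up to $O(\log^2n/n)$. The supremum of the data expansion is $4/5$ for binary codes, as conjectured in \cite{cdem}, and $D/(2D-1)$ for $D$-ary codes with $D\ge3$. The binary maximum was found exactly when $n\ge8$ is a power of two. For general $n$ we have determined it only up to the error term above.

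\begin{thebibliography}{99}
\bibitem{huf} D. A. Huffman, ``A method for the construction of minimum-redundancy codes,'' \emph{Proc. IRE}, vol. 40, no. 9, pp. 1098--1101, 1952.
\bibitem{cdem} J.-F. Cheng, S. Dolinar, M. Effros and R. McEliece, ``Data expansion with Huffman codes,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 1995.
\bibitem{dd1} R. De Prisco and A. De Santis, ``On the data expansion of the Huffman compression algorithm,'' \emph{The Computer Journal}, vol. 41, 1998.
\bibitem{dd2} R. De Prisco and A. De Santis, ``A new bound for the data expansion of Huffman codes,'' \emph{IEEE Trans. Inform. Theory}, vol. 43, 1997.
\bibitem{sg} J.-P. Shen and J. Gill, ``A new upper bound on the data expansion of Huffman codes,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2000.
\bibitem{kn} G. O. H. Katona and T. O. H. Nemetz, ``Huffman codes and self-information,'' \emph{IEEE Trans. Inform. Theory}, vol. 22, pp. 337--340, 1976.
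\bibitem{am} Y. S. Abu-Mostafa and R. J. McEliece, ``Maximal codeword lengths in Huffman codes,'' \emph{Computers and Mathematics with Applications}, vol. 39, pp. 129--134, 2000.
\bibitem{mk} S. Mohajer and A. Kakhbod, ``Tight bounds on the average length, entropy, and redundancy of anti-uniform Huffman codes,'' arXiv:0706.3480, 2007.
\bibitem{hw} F. K. Hwang, ``Generalized Huffman trees,'' \emph{SIAM J. Appl. Math.}, vol. 37, no. 1, pp. 124--127, 1979.
\bibitem{man} S. K. Manickam, ``Probability mass functions for which sources have the maximum minimum expected length,'' arXiv:1903.03755, 2019.
\bibitem{cz} S. Congero and K. Zeger, ``A characterization of optimal prefix codes,'' arXiv:2311.07007, 2023.
\end{thebibliography}

\end{document}
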